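# Smoothness Forces Transferability: A Dimension-Free Reverse Isoperimetric Inequality for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-based defenses aim to train smooth, accurate models that do not share adversarial examples. *Can smooth models agree on natural data and still differ under attack? How much of a network's worst-case behavior is fixed by its behavior on natural data?* We answer both questions by reversing the Gaussian isoperimetric inequality for deep networks with smooth activations. Let $X$ be arbitrary data carrying Gaussian noise of scale $\sigma$ per coordinate, and let $h$ be a network score with layerwise curvature $\kappa$. We prove that

$$\Pr\Big[\max_{\|\delta\|\le\epsilon}h(X+\delta)\ge t+\tau\Big]\le\Phi\big(\Phi^{-1}(\Pr[h(X)\ge t])+\mu\big)+\alpha,\qquad \mu=\max\Big\{\frac\epsilon\sigma,\ c_\alpha\frac{\kappa\epsilon^2}{\tau}\Big\},$$

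where $c_\alpha$ depends only on $\alpha$. Neither the dimension nor the width appears, and $\mu$ is optimal up to a constant factor. The proof constructs an attack that is nearly white-box optimal and whose output distribution stays close to the data distribution. This attack transfers to every classifier that agrees closely enough with the surrogate on the data, whatever its gradients. The inequality also extends randomized smoothing to attackers who see the noise. It fails under the usual notion of $\beta$-smoothness for every $\beta>0$. For ReLU networks with bounded spectral norms, a dimension-free version holds with one hidden layer and fails with two.

## I. Introduction

Adversarial examples built for one model often fool another [2], and this enables black-box attacks [3]. Yang et al. [1] bound this transferability in terms of model smoothness and gradient similarity. Their TRS ensemble regularizes both quantities in order to suppress it.

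Their bounds take the gradient similarity over the whole input space as given. In an appendix they point to a different mechanism. If an attack is *conservative*, meaning that it barely changes the data distribution, then it transfers between any two low-risk classifiers. This mechanism needs no gradient information, but conservativeness is assumed there, not derived. *Are strong attacks on real architectures conservative? If so, what room is left for diversity?*

Geometry suggests that they need not be. Gaussian isoperimetry bounds the $\epsilon$-neighborhood of a set only from *below*. In dimension $d$, a set of measure $e^{-\Omega(d)}$ can lie within constant distance of almost every input. If a model's vulnerabilities form such a set, no feasible amount of natural data reveals them, and other models have no reason to share them.

We show that a network with bounded layerwise curvature cannot hide vulnerabilities in this way. The reason is that its gradients over a perturbation ball form a set of dimension-free Gaussian width. As a result, the attack landscape $\delta\mapsto h(x+\delta)$ hardly changes, up to an additive constant, when part of the noise in $x$ is resampled. This holds even though resampling moves $x$ by a distance of order $\sqrt d$. An attacker can therefore compute the perturbation without looking at that part of the noise, which then conceals the perturbation.

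**Contributions.**

1. We prove that near-optimal attacks on smooth networks can be concealed (Theorem 1). This gives a dimension-free reverse isoperimetric inequality (Theorem 2).
2. We lower bound transferability to arbitrary targets by the optimal white-box success rate on the surrogate, up to a term that depends on their disagreement on the data (Theorem 3). We also upper bound transferability using gradient orthogonality on the data only (Theorem 4).
3. For any data distribution, we show that one public noise vector gives a smooth network a guarantee of randomized-smoothing type (Corollary 5).
4. We show that the bounds are tight, that $\beta$-smoothness cannot replace layerwise curvature, and that ReLU networks lose the property at the second hidden layer (Theorems 6 and 7).

### Related Work

Tramèr et al. [4] examined the hypothesis that accurate, non-robust models share adversarial examples. They proved a version for class-mean perturbations and gave a counterexample to the general statement. Fawzi, Fawzi and Fawzi [5] used isoperimetry to show that two nearly agreeing classifiers have common adversarial examples. Their perturbation may depend on both classifiers, and its size is not compared with that of the best white-box attack. Later bounds use smoothness and gradient similarity [1, 6, 7], or assume that the surrogates and target come from one distribution over models [8].

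Isoperimetry [9] has been used to prove that adversarial examples exist [5, 10]. Ford et al. [11] observed that trained networks come close to the isoperimetric bound in Gaussian noise. Upper bounds on Gaussian surface area are known for convex sets [12] and polynomial threshold functions [13]. Randomized smoothing [14] controls perturbations chosen independently of the noise. To our knowledge, Theorem 2 is the first dimension-free reverse inequality for deep networks.

Our proofs build on several known ideas. Low gradient complexity is due to Chatterjee and Dembo [15]. Its Gaussian-width form appears in the reverse log-Sobolev inequalities of Eldan [16] and Eldan and Ledoux [17]. Those works use the width of the *entire* range of the gradient, which is of order $\sqrt d$ even for $d^{-1/2}\sum_i\sin x_i$. We use a local width. We also use the Maurey–Pisier interpolation [18], the variational method for suprema [19, 20], and the trade-off functions of Gaussian differential privacy [21]. Our curvature parameter is a layerwise bound of the kind used in [22].

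## II. Transferability of Adversarial Perturbations

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The symbols $Z,Z',Z_0$ denote independent standard Gaussian vectors in $\mathbb R^d$, and $\Phi$ is the standard normal distribution function. For $\mu\ge0$, let

$$\Psi_\mu(p)=\Phi\big(\Phi^{-1}(p)+\mu\big).$$

This function is increasing in $p$ and $\mu$, and tends to $0$ as $p\to0$. It is concave in $p$, since its derivative $\exp(-\mu\Phi^{-1}(p)-\mu^2/2)$ is nonincreasing.

A model $\mathcal F$ has logits $f:\mathbb R^d\to\mathbb R^C$ and predicts $\arg\max_c f_c$. Its *log-odds* for class $y$ is

$$h_y=f_y-\log\sum_{c\ne y}e^{f_c}.$$

This is a decreasing function of the cross-entropy loss, and $h_y(x)>0$ implies $\mathcal F(x)=y$.

Perturbations lie in a nonempty compact subset $\Delta$ of the ball of radius $\epsilon>0$. An *attack* is a possibly randomized map $\mathcal A$ with $\mathcal A(x)-x\in\Delta$. For a score $h$, the optimal white-box value is

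$$h^*(x)=\max_{\delta\in\Delta}h(x+\delta).$$

**Definition 1 (Noisy data).** $X$ is *$\sigma$-noisy* if $X=Y+\sigma Z$ for some random vector $Y$ independent of $Z$.

The law of $Y$ is arbitrary. It may be a distribution of clean images or a single image. Appendix E treats non-Gaussian data.

*When does an attack resemble natural data?*

**Definition 2 (Concealed attack).** $\mathcal A$ is *$\mu$-concealed* if every Borel set $S$ satisfies

$$\Pr[\mathcal A(X)\in S]\le\Psi_\mu(\Pr[X\in S]).$$

Such an attack is no easier to detect than a shift of a standard normal variable by $\mu$. It changes the data distribution by at most $2\Phi(\mu/2)-1\le\mu/\sqrt{2\pi}$ in total variation, so it is conservative in the sense of [1]. Unlike a total variation bound, Definition 2 remains informative for large $\mu$.

### A. Model Characteristics

*Which kind of smoothness matters?* A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. This bounds the diameter of the set of nearby gradients. We bound its Gaussian width instead.

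**Definition 3 (Regularity).** A $C^1$ function $h:\mathbb R^d\to\mathbb R$ is *$\kappa$-regular* if, for all $x$ and all $\epsilon>0$,

$$\mathbb E\sup_{\|\delta\|\le\epsilon}\langle\nabla h(x+\delta),Z\rangle\le\kappa\epsilon .$$

The least such $\kappa$ is a seminorm in $h$. Since $\mathbb E\max\{\langle u,Z\rangle,\langle v,Z\rangle\}=\|u-v\|/\sqrt{2\pi}$, a $\kappa$-regular function is $\sqrt{2\pi}\,\kappa$-smooth. In the other direction, a $\beta$-smooth function is in general only $\beta\sqrt d$-regular. Networks avoid this factor $\sqrt d$.

**Definition 4 (Smooth network).** A smooth network is a composition $f=g_L\circ\cdots\circ g_1$ of blocks

$$g_l(u)=A_lu+V_l\,\phi_l(W_lu+b_l)+b_l'.$$

Here $\phi_l$ acts coordinatewise and has a $\gamma_l$-Lipschitz derivative. Let $\lambda_l>0$ be a Lipschitz constant of $g_l$, and put $\Lambda_l=\lambda_1\cdots\lambda_l$, $\Lambda_0=1$ and $\Lambda=\Lambda_L$. The *layerwise curvature* is

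$$K=\sum_{l=1}^L\gamma_l\|V_l\|\,\|W_l\|^2\,\Lambda_{l-1}^2\,\frac{\Lambda}{\Lambda_l}.$$

This covers feedforward, convolutional and residual networks with GELU, SiLU, softplus or tanh activations. The quantity $K$ is the usual chain-rule bound on the Lipschitz constant of the Jacobian. For normalized blocks it grows linearly with depth.

**Lemma 1 (Networks are regular).** *Every log-odds $h_y$ of a smooth network is $(3K+2\Lambda^2)$-regular. If $C=2$, it is $3K$-regular.*

The proof is in Appendix A. The bound has no explicit dependence on the dimension, the widths or the number of classes.

### B. The Reverse Isoperimetric Inequality

Fix a margin $\tau>0$ and a failure probability $\alpha\in(0,1)$, and set

$$c_\alpha=4+11\sqrt{\log(1/\alpha)},\qquad \mu=\max\Big\{\frac{\epsilon}{\sigma},\ \frac{c_\alpha\kappa\epsilon^2}{\tau}\Big\}.\tag{1}$$

**Theorem 1 (Concealment of Near-Optimal Attacks).** *Let $X$ be $\sigma$-noisy and let $h$ be $\kappa$-regular. There is a $\mu$-concealed attack $\mathcal A$, depending only on $h$, $\Delta$, the parameters in (1) and the law of $X$, such that*

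$$\Pr\big[h(\mathcal A(X))<h^*(X)-\tau\big]\le\alpha .$$

**Theorem 2 (Reverse Isoperimetric Inequality).** *Under the same assumptions, for every $t\in\mathbb R$,*

$$\Pr[h^*(X)\ge t+\tau]\le\Psi_\mu\big(\Pr[h(X)\ge t]\big)+\alpha .$$

The attack is described in Section III-A, and both proofs are in Appendix B. The main step bounds the change in the whole attack landscape under resampling by the local gradient width.

**Implications.** When $X$ is Gaussian and $\Delta$ is the full ball, Gaussian isoperimetry [9] states that

$$\Pr[h^*(X)\ge t]\ge\Psi_{\epsilon/\sigma}\big(\Pr[h(X)\ge t]\big).$$

Theorem 2 is the opposite inequality, up to the margin $\tau$ and the error $\alpha$. If $c_\alpha\kappa\epsilon\sigma\le\tau$, it even has the same constant $\epsilon/\sigma$. The level sets of the network then expand like half-spaces, which expand least among all sets.

Theorem 2 also applies when $\kappa\epsilon^2$ is much larger than $\tau$, where a first-order expansion is uninformative. It suffices that $\log(1/\Pr[h(X)\ge t])$ be large compared with $\mu^2$. A union bound over perturbations would require this logarithm to be of order $d$.

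### C. Lower Bound on Adversarial Transferability

Let $y_t$ be the attacker's target label. Following [1], an input with label $y$ *transfers* from $\mathcal F$ to $\mathcal G$, written $T_r=1$, if both models predict $y$ on $X$ and both predict $y_t$ on $\mathcal A(X)$. Let $\eta_{\mathcal F}$ and $\eta_{\mathcal G}$ denote their error rates.

**Theorem 3 (Lower Bound on Transferability).** *Let $X$ be $\sigma$-noisy, and suppose the log-odds $h=h_{y_t}$ of $\mathcal F$ is $\kappa$-regular.*

*(a) Arbitrary targets. Let $\mathcal A$ be the attack of Theorem 1. Let $\mathcal G_1,\dots,\mathcal G_N$ be any measurable classifiers, and put $\eta=\Pr[\mathcal G_i(X)\ne\mathcal F(X)\text{ for some }i]$. Outside an event of probability at most $\alpha+\Psi_\mu(\eta)$,*

$$h^*(X)>\tau\quad\Longrightarrow\quad\mathcal F(\mathcal A(X))=\mathcal G_1(\mathcal A(X))=\dots=\mathcal G_N(\mathcal A(X))=y_t .$$

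*In particular, for a single target $\mathcal G$ we have $\eta\le\eta_{\mathcal F}+\eta_{\mathcal G}$ and*

$$\Pr[T_r=1]\ge\Pr[h^*(X)>\tau]-\eta_{\mathcal F}-\eta_{\mathcal G}-\alpha-\Psi_\mu(\eta).$$

*(b) Regular targets. Let $g$ be another $\kappa$-regular score with $\Pr[|h(X)-g(X)|\ge\zeta]\le\eta$. With probability at least $1-2\alpha-2\Psi_{2\mu}(\eta)$,*

$$\max_{\delta\in\Delta}|h(X+\delta)-g(X+\delta)|<\zeta+\tau .$$

The proof is in Appendix C. It applies concealment to the set on which the models disagree.

**Implications.** In part (a), the targets may be ReLU networks, trees or any other classifiers, and the attacker knows nothing about them. As $\eta\to0$, the attack transfers on all but an $\alpha$ fraction of the inputs at which the surrogate can be attacked with margin $\tau$. The convergence is uniform in the dimension. In part (b), *every* perturbation transfers with a small loss of margin, however it was found.

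Part (a) also limits diversity-based defenses. Suppose one ensemble member is smooth, and the implication in (a) fails with probability $\alpha+q$. Then the members must disagree on at least a fraction

$$\Phi\big(\Phi^{-1}(q)-\mu\big)$$

of the natural inputs. Increasing smoothness lowers $\mu$ and raises this price. This is consistent with [1]: smooth models with orthogonal gradients may have low transferability, but they must pay for it with disagreement on the data.

Untargeted attacks are handled in the same way when each class-conditional law is $\sigma$-noisy. Apply Theorem 1 to $-h_y$ within class $y$, and use the fact that $-h_y>\log(C-1)$ forces an error.

### D. Upper Bound on Adversarial Transferability

TRS encourages orthogonality at data points, whereas the upper bound in [1] requires it at all inputs. Concealment connects the two.

**Theorem 4 (Upper Bound on Transferability).** *Let $X$ be $\sigma$-noisy, and let $h_1,\dots,h_N$ be $\kappa$-regular, $M$-Lipschitz scores with average $H$. Let $S\in[0,1]$. Suppose that, with probability at least $1-\eta$,*

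$$\|\nabla h_i(X)\|\le B\quad\text{and}\quad\langle\nabla h_i(X),\nabla h_j(X)\rangle\le SB^2\qquad\text{for all }i\text{ and all }j\neq i.$$

*Put $b=B\sqrt{(1+(N-1)S)/N}$. Then*

$$\Pr\big[H^*(X)\ge H(X)+\epsilon b+2\tau\big]\le\alpha+\frac{\epsilon M}{\tau}\Psi_\mu(\eta).$$

The proof is in Appendix C. It shows that the whole segment from $X$ to $\mathcal A(X)$ is concealed.

**Implications.** A perturbation that makes every $h_i$ positive also makes $H$ positive. Hence, even for an attacker who knows all the models, the probability of fooling all of them is at most

$$\Pr[H(X)>-\epsilon b-2\tau]+\alpha+\frac{\epsilon M}{\tau}\Psi_\mu(\eta).$$

The quantity $\epsilon b$ is the exact worst case for linear models. The Taylor remainder of order $\beta\epsilon^2$ in [1, 6] is replaced by $2\tau$, which can be sent to zero with $\eta$, uniformly in $d$. With orthogonal gradients, the leading term is then $\epsilon B/\sqrt N$.

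## III. Attack and Defense via Noise Resampling

### A. The Resampling Attack

For $0<s\le\sigma$, split the noise as

$$X=X_0+sZ,\qquad X_0=Y+\sqrt{\sigma^2-s^2}\,Z_0 .$$

Given an input $x$, the *resampling attack at scale $s$* has three steps.

1. **Denoise.** Draw $X_0$ from its conditional law given $X=x$.
2. **Renoise.** Set $X'=X_0+sZ'$.
3. **Attack the copy.** Compute a maximizer $\delta\in\Delta$ of $h(X'+\delta)$, and output $x+\delta$.

Theorem 1 uses $s=\epsilon/\mu$. The added noise never enters the output, so the perturbation lies in $\Delta$ exactly. Resampling cannot simply be omitted: the exact optimal attack may send a whole neighborhood of a maximum of $h$ to one point, and is then not concealed for any $\mu$.

Step 3 may use any white-box algorithm, such as PGD. Concealment is unaffected. The copy $X'$ has the same law as $X$, and the guarantee of Theorem 1 weakens only by the algorithm's own optimality gap at $X'$; see (4).

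### B. Robustness with Public Noise

Since $Y$ may be deterministic, Theorem 2 also applies to data with no distributional assumption. For $z\in\mathbb R^d$, define $\mathcal F_z(x)=\mathcal F(x+\sigma z)$.

**Corollary 5 (One Public Noise Vector Suffices).** *Suppose every log-odds of $\mathcal F$ is $\kappa$-regular. For a labeled input $(x,y)$, put $p(x,y)=\Pr[h_y(x+\sigma Z)\le\tau]$. Then*

$$\Pr\big[\exists\,\delta\in\Delta:\ \mathcal F_Z(x+\delta)\ne y\big]\le\Psi_\mu(p(x,y))+\alpha .$$

*Consequently, for every distribution $\mathcal D$ of labeled inputs, some fixed $z$ gives a deterministic classifier $\mathcal F_z$ with white-box robust error at most $\mathbb E_{\mathcal D}\Psi_\mu(p(x,y))+\alpha$.*

**Implications.** The argument of Cohen et al. [14] gives this type of bound, with $\mu=\epsilon/\sigma$, for a perturbation fixed before the noise is drawn. Here the attacker sees the noise, and prediction takes one forward pass. If $p(x,y)\le\Phi(\Phi^{-1}(\alpha)-a)$ with $a>0$, then with probability at least $1-2\alpha$ the robust radius is at least

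$$\min\Big\{\sigma a,\ \sqrt{\tau a/(c_\alpha\kappa)}\Big\}.$$

Unlike a Lipschitz certificate at a fixed margin, this radius keeps growing as the error in noise falls.

## IV. Tightness of the Bounds

In this section $\Delta$ is the full ball. Linear scores show that the term $\epsilon/\sigma$ in (1) is necessary. The next theorem treats the other term.

**Theorem 6 (Necessity of Layerwise Curvature).** *Let $\rho\in(0,1]$, and let $k\le d$ be an integer with $k\rho^2\ge2(\epsilon/\sigma)^2\log(32/\rho)$. There is a one-block smooth network $h$ that is $(16\tau/\epsilon)$-Lipschitz and $\beta$-smooth, where*

$$\beta=\frac{16\tau\rho}{\epsilon^2},\qquad K=\frac{16\tau\rho\sqrt k}{\epsilon^2},$$

*such that every $\sigma$-noisy $X$ satisfies*

$$\Pr\big[h(X)<0\text{ and }h^*(X)>\tau\big]\ge1-3e^{-k\rho^2/2048}.$$

**Implications.** Take $\rho=1$, $\alpha=1/4$ and $k$ large. Then Theorem 2 can hold only with $\mu=\Omega(\sqrt k)=\Omega(K\epsilon^2/\tau)$, so (1) is optimal up to a constant factor. The same is true of Theorem 3. The classifier with logits $(h,0)$ can be attacked almost everywhere and agrees with a constant classifier except with probability $e^{-\Omega(k)}$. No attack transfers to a constant classifier.

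Now fix $\rho$ as small as desired and let $k=d\to\infty$. The failure probability is $e^{-\Omega(d)}$, while $\beta$ stays fixed and arbitrarily small. So $\beta$-smoothness, the notion used in [1, 6], does not imply Theorems 1–3 for any $\beta>0$.

**Theorem 7 (ReLU Networks).**

*(a) Let $h(x)=\sum_ja_j\,\mathrm{ReLU}(\langle w_j,x\rangle+b_j)+b'$. Put $\Lambda=\|a\|\,\|W\|$, where $W$ has rows $w_j$. For $\sigma$-noisy $X$ and $0<s\le\sigma$, the resampling attack at scale $s$ is $(\epsilon/s)$-concealed and satisfies*

$$\mathbb E\big[h^*(X)-h(\mathcal A(X))\big]\le7\Lambda\epsilon\,(s/\sigma)^{1/3}.$$

*(b) Let $X\sim N(0,I_d)$ and $\epsilon=1$. For large $d$, there is a ReLU network $h$ with two hidden layers of width $O(d)$ and all spectral norms $O(1)$ such that*

$$\Pr\big[h(X)<0\text{ and }h^*(X)>1/3\big]\ge1-e^{-\Omega(d^{2/3})}.$$

Both theorems are proved in Appendix D. By Markov's inequality, part (a) gives dimension-free versions of Theorems 1, 2 and 3(a). Part (b) rules these out with one more hidden layer.

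## V. Conclusion

For networks with bounded layerwise curvature, behavior on noisy data controls behavior under attack, with no dependence on dimension or width. Near-optimal attacks on such networks can be made to resemble the data, so they transfer to every model that agrees closely enough on that data.

The results have limits. The disagreement must be below roughly $e^{-\mu^2/2}$, which Theorem 6 shows to be unavoidable up to a constant in the exponent. The curvature of an unregularized trained network may be large, and we report no experiments. The attack needs a posterior sampler for the data, and exact maximization in Step 3 may be costly. Finally, if the ground truth itself agrees closely with the surrogate, it is one of the targets in Theorem 3. The successful perturbations then change the true label, so they are features in the sense of [23].

## Appendix

Appendix A proves that networks are regular. Appendix B proves the concealment and reverse isoperimetric theorems. Appendix C derives the transferability bounds, and Appendix D proves the tightness results. Appendix E extends the theory beyond Gaussian noise.

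### A. Proof of Network Regularity (Lemma 1)

We write the gradient as the mean of a random vector whose law changes little, in relative entropy, over the perturbation ball.

**The random vector.** Put

$$r_l=\gamma_l\|V_l\|\|W_l\|^2\Lambda_{l-1}/\lambda_l,\qquad r=\sum_lr_l,$$

so that $K=\Lambda r$. Let $u_l(x)$ be the output of block $l$, with $u_0(x)=x$. For each $x$, define a product measure $Q_x$ with the following independent coordinates.

- For each block with $r_l>0$, draw
$$\xi_l\sim N\big(\phi_l'(W_lu_{l-1}(x)+b_l),\ \nu_l^2I\big),\qquad \nu_l=\frac{\lambda_l\sqrt{r_l/r}}{\|V_l\|\|W_l\|}.$$
- Draw a class $c\ne y$ with probability proportional to $e^{f_c(x)}$.

For $r_l>0$, set $J_l=A_l+V_l\,\mathrm{diag}(\xi_l)W_l$. A block with $r_l=0$ is affine, and we let $J_l$ be its constant Jacobian. Define

$$v=J_1^\top\cdots J_L^\top(e_y-e_c).$$

This is a fixed function of $(\xi,c)$; only its law depends on $x$. By independence and the chain rule, $\mathbb E_{Q_x}v=\nabla h_y(x)$.

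**Second moment.** Let $w_{lj}$ be the rows of $W_l$. For a fixed vector $q$ and a block with $r_l>0$,

$$\mathbb E_{Q_x}\|J_l^\top q\|^2=\big\|Dg_l(u_{l-1}(x))^\top q\big\|^2+\nu_l^2\sum_j(V_l^\top q)_j^2\|w_{lj}\|^2\le\lambda_l^2\Big(1+\frac{r_l}{r}\Big)\|q\|^2 .$$

An affine block contributes a factor of at most $\lambda_l^2$. Applying these bounds block by block, and using $\prod_l(1+r_l/r)\le e$, gives

$$\mathbb E_{Q_x}\|v\|^2\le2e\Lambda^2\qquad\text{for every }x.$$

**Relative entropy.** Let $\|\delta\|\le\epsilon$. Replacing $x$ by $x+\delta$ moves the mean of $\xi_l$ by at most $\gamma_l\|W_l\|\Lambda_{l-1}\epsilon$. This contributes at most

$$\frac{(\gamma_l\|W_l\|\Lambda_{l-1}\epsilon)^2}{2\nu_l^2}=\frac{r_l\,r\,\epsilon^2}{2}.$$

The relative entropy between two softmax distributions is a Bregman divergence of log-sum-exp, whose Hessian is at most $I/2$. The logits move by at most $\Lambda\epsilon$, so the class coordinate contributes at most $\Lambda^2\epsilon^2/4$. Therefore

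$$\mathrm{KL}(Q_{x+\delta}\,\|\,Q_x)\le\mathcal I:=\frac{\epsilon^2}{4}(2r^2+\Lambda^2).$$

**The supremum.** Fix $\theta>0$ and set $\psi=\theta\langle v,Z\rangle-\theta^2\|v\|^2/2$. For fixed $Z$, the Donsker–Varadhan inequality gives

$$\mathbb E_{Q_{x+\delta}}\psi\le\mathrm{KL}(Q_{x+\delta}\,\|\,Q_x)+\log\mathbb E_{Q_x}e^\psi .$$

Hence, for all $\|\delta\|\le\epsilon$ simultaneously,

$$\langle\nabla h_y(x+\delta),Z\rangle\le\frac{\mathcal I}{\theta}+\theta e\Lambda^2+\frac1\theta\log\mathbb E_{Q_x}e^\psi .$$

The right side does not depend on $\delta$. Since $\mathbb E_Ze^\psi=1$, Jensen's inequality shows that its last term has nonpositive expectation over $Z$. Optimizing $\theta$ yields

$$\mathbb E\sup_{\|\delta\|\le\epsilon}\langle\nabla h_y(x+\delta),Z\rangle\le2\Lambda\sqrt{e\,\mathcal I}=\epsilon\sqrt{e(2K^2+\Lambda^4)}\le(3K+2\Lambda^2)\epsilon .$$

If $C=2$, the class $c$ is deterministic and the term $\Lambda^4$ is absent. ∎

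### B. Proof of Concealment and Reverse Isoperimetry (Theorems 1 and 2)

We measure the difference between two attack landscapes by

$$R_h(x,x')=\sup_{\|\delta\|,\|\delta'\|\le\epsilon}\Big\{\big[h(x+\delta)-h(x+\delta')\big]-\big[h(x'+\delta)-h(x'+\delta')\big]\Big\}.$$

This quantity is nonnegative and subadditive in $h$.

**Lemma 2 (Stability of the landscape).** *Let $h$ be $\kappa$-regular and let $\Theta:\mathbb R^d\to\mathbb R^d$ be $r$-Lipschitz. Then $R=R_h(\Theta(Z),\Theta(Z'))$ satisfies*

$$\mathbb ER\le\pi\kappa\epsilon r,\qquad\Pr[R>c_\alpha\kappa\epsilon r]\le\alpha .$$

*Proof.* Put $F_{\delta,\delta'}(z)=h(\Theta(z)+\delta)-h(\Theta(z)+\delta')$, so that

$$R=\sup_{\delta,\delta'}\big[F_{\delta,\delta'}(Z)-F_{\delta,\delta'}(Z')\big].$$

Since $h$ is $\sqrt{2\pi}\kappa$-smooth, each $F_{\delta,\delta'}$ is $2\sqrt{2\pi}\,\kappa\epsilon r$-Lipschitz.

For $\theta\in[0,\pi/2]$, let

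$$U_\theta=Z\sin\theta+Z'\cos\theta,\qquad \dot U_\theta=Z\cos\theta-Z'\sin\theta .$$

For each $\theta$, these are independent standard Gaussian vectors. By Rademacher's theorem and Fubini's theorem, almost surely $\Theta$ is differentiable at $U_\theta$ for almost every $\theta$. Integrating along this path gives, for all $\delta,\delta'$,

$$F_{\delta,\delta'}(Z)-F_{\delta,\delta'}(Z')=\int_0^{\pi/2}\big\langle\nabla h(\Theta(U_\theta)+\delta)-\nabla h(\Theta(U_\theta)+\delta'),\ D\Theta(U_\theta)\dot U_\theta\big\rangle\,d\theta .\tag{2}$$

Let $P$ be a matrix with $\|P\|\le r$. Then $rZ$ has the same law as $PZ$ plus an independent centered Gaussian vector with covariance $r^2I-PP^\top$. By Jensen's inequality and regularity, for every $x$,

$$\mathbb E\sup_{\|\delta\|\le\epsilon}\langle\nabla h(x+\delta),\pm PZ\rangle\le r\,\mathbb E\sup_{\|\delta\|\le\epsilon}\langle\nabla h(x+\delta),Z\rangle\le\kappa\epsilon r .\tag{3}$$

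Move the supremum inside the integral in (2), condition on $U_\theta$, and apply (3) once with each sign. This gives $\mathbb ER\le\frac\pi2\cdot2\kappa\epsilon r$.

As a function of the pair $(Z,Z')$, $R$ is Lipschitz with constant $\sqrt2\cdot2\sqrt{2\pi}\,\kappa\epsilon r=4\sqrt\pi\,\kappa\epsilon r$. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$. The tail bound follows because $\pi+4\sqrt{2\pi\log(1/\alpha)}\le c_\alpha$. ∎

**Lemma 3 (Concealment).** *For any score and any algorithm in Step 3, the resampling attack at scale $s$ is $(\epsilon/s)$-concealed. For each $t\in[0,1]$, the same bound holds for $X+t\delta$.*

*Proof.* By construction, $X=X_0+sZ$ and $X'=X_0+sZ'$, where $X_0,Z,Z'$ are independent. Condition on $X_0$, on $Z'$ and on any randomness used in Step 3. This fixes $\delta$, while $X$ still has law $N(X_0,s^2I)$.

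The likelihood ratio of $N(X_0+t\delta,s^2I)$ to $N(X_0,s^2I)$ is monotone in $\langle\delta,x\rangle$. By the Neyman–Pearson lemma, among sets of given measure under the second law, a half-space has the largest measure under the first. Thus the conditional probability of $\{X+t\delta\in S\}$ is at most

$$\Psi_{\epsilon/s}\big(\Pr[X\in S\mid X_0]\big).$$

Take expectations and use the concavity of $\Psi_{\epsilon/s}$. ∎

**Proof of Theorem 1.** Take $s=\epsilon/\mu$. By (1), we have $s\le\sigma$ and $c_\alpha\kappa\epsilon s\le\tau$. A measurable maximizer exists in Step 3 because $h$ is continuous and $\Delta$ is compact. By Lemma 3, the attack is $\mu$-concealed.

Let $\delta^*$ be optimal at $X$. For any $\delta\in\Delta$, the definition of $R_h$ gives

$$\begin{aligned}h^*(X)-h(X+\delta)&\le h(X'+\delta^*)-h(X'+\delta)+R_h(X,X')\\&\le\big[h^*(X')-h(X'+\delta)\big]+R_h(X,X').\end{aligned}\tag{4}$$

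The bracket vanishes for the perturbation chosen in Step 3. Condition on $X_0$ and apply Lemma 2 with $\Theta(z)=X_0+sz$. It gives $\Pr[R_h(X,X')>\tau]\le\alpha$. ∎

**Proof of Theorem 2.** Outside the exceptional event of Theorem 1, $h^*(X)\ge t+\tau$ implies $h(\mathcal A(X))\ge t$. Concealment, applied to $S=\{h\ge t\}$, bounds the probability of the latter event by $\Psi_\mu(\Pr[h(X)\ge t])$. ∎

### C. Proof of the Transferability Bounds (Theorems 3 and 4, Corollary 5)

**Proof of Theorem 3.** (a) Let $D$ be the set of inputs on which some $\mathcal G_i$ differs from $\mathcal F$. Concealment gives $\Pr[\mathcal A(X)\in D]\le\Psi_\mu(\eta)$. Exclude this event and the exceptional event of Theorem 1.

If $h^*(X)>\tau$, then $h(\mathcal A(X))>0$, so $\mathcal F(\mathcal A(X))=y_t$. Since $\mathcal A(X)\notin D$, every $\mathcal G_i$ makes the same prediction. To bound $\Pr[T_r=1]$, also exclude the events that either model errs on $X$.

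(b) The functions $h-g$ and $g-h$ are $2\kappa$-regular, so their parameter in (1) is at most $2\mu$. Apply Theorem 2 to each with $t=\zeta$, and take a union bound. ∎

**Proof of Theorem 4.** The average $H$ is $\kappa$-regular and $M$-Lipschitz. Let $E$ be the set on which the gradient conditions fail. Expanding $\|\nabla H\|^2$ shows that $\|\nabla H\|\le b$ outside $E$.

Let $\delta$ be the perturbation given by Theorem 1 for $H$. Then

$$H(X+\delta)-H(X)\le\epsilon b+\epsilon M\int_0^1\mathbf 1_E(X+t\delta)\,dt .$$

By Lemma 3, the integral has expectation at most $\Psi_\mu(\eta)$. By Markov's inequality, the last term is at least $\tau$ with probability at most $\epsilon M\Psi_\mu(\eta)/\tau$. Finally, $H^*(X)\le H(X+\delta)+\tau$ except with probability $\alpha$. ∎

**Proof of Corollary 5.** A prediction different from $y$ implies $-h_y\ge0$. Apply Theorem 2 to $-h_y$, with $Y=x$ and $t=-\tau$. For the second claim, average over $\mathcal D$ and choose $z$ whose robust error is at most the mean. ∎

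### D. Proof of the Tightness Results (Theorems 6 and 7)

**Proof of Theorem 6.** Put $\omega=\rho\sqrt k/\epsilon$ and

$$h(x)=\frac{16\tau}{\rho k}\sum_{i=1}^k\cos(\omega x_i)-\tau .$$

This is one block with $\phi=\cos$, $\|W\|=\omega$ and $\|V\|=16\tau/(\rho\sqrt k)$. Its Lipschitz constant is at most $\|V\|\omega=16\tau/\epsilon$, and $K=\|V\|\omega^2$ has the stated value. Its Hessian is diagonal, with entries of size at most $16\tau\omega^2/(\rho k)=\beta$.

Let

$$m_1=\frac1k\sum_{i\le k}\cos(\omega X_i),\qquad m_2=\frac1k\sum_{i\le k}\sin^2(\omega X_i).$$

Given $Y$, the summands in each average are independent. The assumption on $k$ gives $e^{-\omega^2\sigma^2/2}\le\rho/32$, so

$$|\mathbb E[m_1\mid Y]|\le\frac{\rho}{32},\qquad\mathbb E[m_2\mid Y]\ge\frac{1-e^{-2\omega^2\sigma^2}}2\ge0.49 .$$

By Hoeffding's inequality, $|m_1|<\rho/16$ and $m_2\ge3/8$ with probability at least $1-3e^{-k\rho^2/2048}$. On this event $h(X)<0$.

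Take $\delta_i=-(\epsilon/\sqrt k)\sin(\omega X_i)$ for $i\le k$, and $\delta_i=0$ otherwise. Then $\|\delta\|\le\epsilon$. For $\rho\le1$, Taylor's theorem gives

$$\cos(t-\rho\sin t)\ge\cos t+\frac\rho2\sin^2t .$$

On the same event, therefore,

$$h(X+\delta)\ge\frac{16\tau}{\rho}\Big(m_1+\frac\rho2m_2\Big)-\tau>\frac{16\tau}{\rho}\cdot\frac{\rho}{8}-\tau=\tau .\qquad∎$$

**Proof of Theorem 7(a).** Concealment follows from Lemma 3. For the error bound, we smooth each neuron at its own scale. We may assume that every $w_j\ne0$.

Fix $\theta>0$ and put $\theta_j=\theta\|w_j\|$. Let $\phi_j(z)=(z+\theta_j)^2/(4\theta_j)$ on $[-\theta_j,\theta_j]$, and let $\phi_j=\mathrm{ReLU}$ elsewhere. Let $h_\theta$ be the network with these activations.

Since $\phi_j'$ is $1/(2\theta_j)$-Lipschitz, the Cauchy–Schwarz inequality gives, for $\|\delta\|\le\epsilon$,

$$\langle\nabla h_\theta(x+\delta)-\nabla h_\theta(x),Z\rangle\le\sum_j\frac{|a_j|\,|\langle w_j,\delta\rangle|\,|\langle w_j,Z\rangle|}{2\theta\|w_j\|}\le\frac{\|W\|\epsilon}{2\theta}\Big(\sum_ja_j^2\frac{\langle w_j,Z\rangle^2}{\|w_j\|^2}\Big)^{1/2}.$$

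Thus $h_\theta$ is $\Lambda/(2\theta)$-regular. Lemma 2 yields

$$\mathbb ER_{h_\theta}(X,X')\le\frac{\pi\Lambda\epsilon s}{2\theta}.$$

The difference $\chi_j=\phi_j-\mathrm{ReLU}$ is $\frac12$-Lipschitz, takes values in $[0,\theta_j/4]$, and vanishes outside $[-\theta_j,\theta_j]$. It follows that

$$|\chi_j(z+u)-\chi_j(z)|\le|u|\min\{1,\theta_j/|z|\}.$$

For $|z|\le2\theta_j$, this follows from the Lipschitz bound. For $|z|>2\theta_j$, the left side is zero unless $|u|\ge|z|/2$, and it is always at most $\theta_j/4$.

The variable $z_j=\langle w_j,X\rangle+b_j$ has density at most $1/(\sqrt{2\pi}\sigma\|w_j\|)$. Hence

$$\mathbb E\min\{1,\theta_j^2/z_j^2\}\le\frac{4\theta}{\sqrt{2\pi}\,\sigma}\le\frac{1.6\,\theta}{\sigma}.$$

By Cauchy–Schwarz,

$$\mathbb E\sup_{\|\delta\|\le\epsilon}\big|(h-h_\theta)(X+\delta)-(h-h_\theta)(X)\big|\le\Lambda\epsilon\sqrt{1.6\,\theta/\sigma}.$$

The same bound holds at $X'$, which has the same law. So $\mathbb ER_{h-h_\theta}(X,X')$ is at most four times this quantity. By (4) and subadditivity,

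$$\mathbb E\big[h^*(X)-h(\mathcal A(X))\big]\le\Lambda\epsilon\Big(\frac{\pi s}{2\theta}+4\sqrt{1.6\,\theta/\sigma}\Big).$$

Choosing $\theta=s^{2/3}\sigma^{1/3}$ proves the claim. ∎

**Proof of Theorem 7(b).** We use the standard embedding of $\ell_2$ into $\ell_1$ [24]. There are $m=O(d)$ and a matrix $P\in\mathbb R^{m\times d}$ with $\|P\|\le2$ such that

$$0.99\|v\|\le m^{-1/2}\|Pv\|_1\le1.01\|v\|\qquad\text{for all }v .$$

A matrix with independent $N(0,\pi/(2m))$ entries has these properties with high probability when $m/d$ is a large enough constant.

Put $\theta=(\sqrt{2\pi}/d)^{1/3}$, and apply the function

$$\psi(t)=(\theta-|t|)_+=\mathrm{ReLU}(t+\theta)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-\theta)$$

coordinatewise. Define

$$h(x)=m^{-1/2}\|P\psi(x)\|_1-1 .$$

Since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$, this is a ReLU network with hidden widths $3d$ and $2m$. Its weight matrices have norms at most $\sqrt3$, $2\sqrt{12}$ and $\sqrt2$.

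Let $\delta_i=-X_i\mathbf 1\{|X_i|\le\theta\}$. Each of the three quantities

$$\|\psi(X)\|^2,\qquad\|\delta\|^2,\qquad\|\psi(X+\delta)\|^2=\theta^2\,\#\{i:|X_i|\le\theta\}$$

is a sum of independent variables in $[0,\theta^2]$. As $d\to\infty$, their means tend to $2/3$, $2/3$ and $2$, respectively. By Bernstein's inequality, with probability $1-e^{-\Omega(\theta^{-2})}=1-e^{-\Omega(d^{2/3})}$, the first two are at most $0.69$ and the third is at least $1.97$.

On this event $\|\delta\|\le1$, and

$$h(X)\le1.01\sqrt{0.69}-1<0,\qquad h(X+\delta)\ge0.99\sqrt{1.97}-1>\tfrac13 .\qquad∎$$

### E. Discussion: Beyond Gaussian Noise

Gaussian noise is not essential. It suffices that the log-density have a Lipschitz gradient, and no log-concavity is required.

**Theorem 8.** *Let the law of $X$ be a mixture of densities $e^{-U}$, each with $\sigma^{-2}$-Lipschitz $\nabla U$. Then Theorems 1–4 hold with*

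$$\mu=\max\Big\{\frac{3\epsilon}{\sigma},\ \frac{2c_\alpha\kappa\epsilon^2}{\tau}\Big\},$$

*for an attack that uses the given mixture representation.*

*Proof.* We use two published results about a probability density proportional to $e^{-V}$, where $V$ is $m$-strongly convex.

- It is the image of $N(0,I_d)$ under an $m^{-1/2}$-Lipschitz map [25].
- Suppose $\tilde V$ is also $m$-strongly convex and $\tilde V-V$ is $G$-Lipschitz. Then the corresponding probability measures satisfy $\tilde\nu(S)\le\Psi_{G/\sqrt m}(\nu(S))$ for every Borel set $S$ [26, Theorem 4.1].

Set $s=3\epsilon/(2\mu)\le\sigma/2$. Given $X$, draw the mixture component $U$ from its posterior, and let $\tilde X=X+sZ_0$ with fresh noise $Z_0$. Draw $X'$ from the conditional law of $X$ given $(U,\tilde X)$. Then perform Step 3 of the attack at $X'$.

Given $(U,\tilde X)$, the vectors $X$ and $X'$ are independent, and each has density proportional to $e^{-V}$, where

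$$V(x)=U(x)+\frac{\|x-\tilde X\|^2}{2s^2}.$$

This potential is $m$-strongly convex with $m=3/(4s^2)$, and its gradient is $5/(4s^2)$-Lipschitz.

By the first result, Lemma 2 applies conditionally with $r=2s/\sqrt3=\sqrt3\,\epsilon/\mu$. Since $c_\alpha\kappa\epsilon r\le\tau$, inequality (4) gives near-optimality.

Now condition on $X'$ as well, which fixes $\delta$. For $t\in[0,1]$, the function $V(\cdot-t\delta)-V$ is $G$-Lipschitz with $G=5\epsilon/(4s^2)$. Moreover,

$$\frac{G}{\sqrt m}=\frac{5\epsilon}{2\sqrt3\,s}\le\mu .$$

The second result and the concavity of $\Psi_\mu$ give the conclusion of Lemma 3 with parameter $\mu$. This proves Theorem 1. The proofs of Theorems 2–4 use only that theorem and the conclusion of Lemma 3, so they apply unchanged. ∎
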